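\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\trel}{t_{\rm rel}}
\newcommand{\tmix}{t_{\rm mix}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\begin{document}

\title{Extremal Mixing Properties of CSMA Networks\\ on Partite and Arbitrary Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the standard Markov model of a CSMA network, unblocked nodes activate at rate $\nu$. Zocca, Borst and van Leeuwaarden showed that on a fixed complete partite interference graph the mixing time is $\Theta(\nu^{L_2-1})$ as $\nu\to\infty$, where $L_2$ is the size of the second-largest component. We determine the constant in this result for $L_2\ge2$. We also give bounds with universal constants that hold for all complete partite graphs and all $\nu\ge1$, and that match up to an additive logarithmic term.

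Our main result concerns arbitrary interference graphs. If $\nu\ge\nu_0>0$ and $n\nu$ is large enough in terms of $\nu_0$, then the balanced complete bipartite graph is the unique graph on $n$ nodes with the largest relaxation time. For even $n\to\infty$ this time is asymptotic to $2(1+\nu)^{n/2}/(n\nu)$. For fixed accuracy $\epsilon\le1/(2e)$ we also determine the largest total variation mixing time up to a factor $1+o(1)$, as $n\to\infty$ uniformly in $\nu\ge\nu_0$. It is asymptotically attained by a complete bipartite graph, which need not be the balanced one.
\end{abstract}

\section{Introduction and motivation}
\label{sec1}

Let $G$ be a graph on a set $V$ of $n$ nodes that share a wireless medium. Adjacent nodes cannot transmit simultaneously. An inactive node with no active neighbor starts a transmission at rate $\nu$, and each transmission ends at rate $1$. The set $X_t$ of active nodes is a reversible Markov process on the independent sets of $G$, with stationary distribution $\pi(I)\propto\nu^{|I|}$. Up to a change of time scale, it is the Glauber dynamics of the hard-core model. Its mixing time $\tmix(\epsilon)$ and relaxation time $\trel$ indicate how long the throughputs can remain far from their long-run values.

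Zocca, Borst and van Leeuwaarden \cite{ZBL12} studied complete partite graphs with components of sizes $L_1\ge\dots\ge L_K$. Their mixing theorem states that, for a fixed such graph,
\begin{equation}\label{old}
\tmix(\epsilon)=\Theta(\nu^{L_2-1}),\qquad\nu\to\infty .
\end{equation}
Their sequel \cite{ZBL14} allows component-dependent activation rates, and gives transition time asymptotics and a lower bound on the mixing time. Later work treats grids \cite{NZB16}, triangular lattices \cite{Z17} and classes of bipartite graphs \cite{HNT18}, again for a fixed graph and large activation rates. For growing graphs, there are exponential lower bounds on regular bipartite expanders \cite{GT06}, and upper bounds in terms of separators and width parameters, see \cite{M25} and its references.

Complete partite graphs are presented in \cite{ZBL14} as a prototypical worst case. The results above do not decide whether they really are the worst case, or how slow a network of $n$ nodes can be. We address these questions, which have an analogue for simple random walk \cite{ACTT18}. Our contributions are the following.

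(i) For complete partite graphs and $\nu\ge1$ we replace \eqref{old} by bounds whose constants do not depend on the graph (Theorem~\ref{thm:uniform}). For a fixed graph with $L_2\ge2$ we find the limit profile of the distance to equilibrium as $\nu\to\infty$, and hence the constant in \eqref{old} (Theorem~\ref{thm:profile}).

(ii) For $\nu\ge\nu_0>0$ and $n\nu\ge C(\nu_0)$, we prove that the balanced complete bipartite graph has a strictly larger relaxation time than every other graph on $n$ nodes. We also compute this time asymptotically as $n\to\infty$ (Theorem~\ref{thm:main}).

(iii) For fixed $\epsilon\le1/(2e)$, we determine the largest mixing time on $n$ nodes asymptotically as $n\to\infty$, uniformly in $\nu\ge\nu_0$ (Theorem~\ref{thm:mix}).

The asymptotic formulas in (ii) and (iii) hold for every interference model in which subsets of feasible sets are feasible, also when the constraints are not pairwise.

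The closest work in method concerns random walks on monotone subsets of the uniform hypercube. Ding and Mossel \cite{DM14} bounded their conductance, and we borrow their idea of using a correlation inequality to show that a bottleneck cannot be too narrow. Fei and Ferreira Pinto Jr.\ \cite{FF25} proved the corresponding spectral gap bound, and Chang, Sun and Yu \cite{CSY25} gave an inductive proof, which we adapt to general $\nu$. This estimate leads quickly to the exponential order of the worst case. The prefactor and the extremal graph require a structural analysis of nearly extremal networks, in the spirit of the stability method of extremal graph theory \cite{S68}.

Section~\ref{sec2} contains notation and general estimates. Section~\ref{sec3} treats complete partite graphs, and Section~\ref{sec4} the relaxation time of arbitrary graphs. Section~\ref{sec5} deals with their mixing times, and Section~\ref{sec6} lists what remains open.

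\section{Model description and preliminary results}
\label{sec2}

Let $\Omega\subseteq2^V$ be a \emph{down-closed} family with at least two members, so that subsets of members are members. The process jumps from $I$ to $I-v$ at rate $1$ for each $v\in I$. It jumps from $I$ to $I+v$ at rate $\nu$ for each $v\notin I$ with $I+v\in\Omega$. For a graph, $\Omega$ is the family of independent sets. Put
\[
\Lambda=1+\nu,\qquad w(I)=\nu^{|I|},\qquad w(\J)=\sum_{I\in\J}w(I),\qquad Z=w(\Omega),\qquad\pi=w/Z .
\]
A pair $(I,I-v)$ with $v\in I\in\Omega$ is a \emph{link}, with lower endpoint $I-v$. Given $f:\Omega\to\mathbb R$, the \emph{energy} of this link is $w(I)(f(I)-f(I-v))^2$, and $\En(f)$ is the total energy of all links. We use the unnormalized quantities $\|f\|^2=\sum_Iw(I)f(I)^2$ and $\Var(f)=\min_c\|f-c\|^2$. The relaxation time is the inverse spectral gap,
\[
\trel=\max\{\Var(f):\En(f)=1\}.
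\]
Let $d(t)=\max_x\|\PP_x(X_t\in\cdot)-\pi\|_{\rm TV}$ and $\tmix(\epsilon)=\inf\{t:d(t)\le\epsilon\}$. We will use the standard bounds \cite{AF}
\begin{equation}\label{standard}
\tfrac12e^{-t/\trel}\le d(t)\le\tfrac12\pi_{\min}^{-1/2}e^{-t/\trel}.
\end{equation}

Write $H(x,y)=xy/(x+y)$. A function taking two values that differ by $\Delta$, on sets of weights $x$ and $y$, has variance $H(x,y)\Delta^2$. On the complete bipartite graph $K_{k,n-k}$, let $f(\emptyset)=0$, and let $f$ equal $1/k$ and $-1/(n-k)$ on the nonempty subsets of the two sides. This test function gives
\begin{equation}\label{test}
\trel(K_{k,n-k})\ge\frac1\nu\Big(\frac1k+\frac1{n-k}\Big)H(\Lambda^k-1,\Lambda^{n-k}-1)\ge\frac4{n\nu}H(\Lambda^k-1,\Lambda^{n-k}-1).
\end{equation}

\subsection{Local averages}

For $I\in\Omega$, let $F(I)=\Lambda^{-|I|}\sum_{J\subseteq I}w(J)f(J)$ be the average of $f$ over the cube $2^I$.

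\begin{lem}\label{lem:cube}
Let $I\in\Omega$ and let $\J\subseteq2^I$ be nonempty. The $w$-weighted average of $f$ over $\J$ differs from $F(I)$ by at most $(\En(f)/w(\J))^{1/2}$.
\end{lem}
\begin{IEEEproof}
The process on $2^I$ is a product of two-state processes with gap $\Lambda$. Hence $\sum_{J\subseteq I}w(J)(f(J)-F(I))^2\le\En(f)/\Lambda\le\En(f)$. Restrict the sum to $\J$ and apply Jensen's inequality.
\end{IEEEproof}

For an integer $s\ge0$, let $f_s(I)$ be the average of $f$ over the $s$-element subsets of $I$ if $|I|>s$, and let $f_s(I)=f(I)$ otherwise.

\begin{lem}\label{lem:descent}
$\|f-f_s\|^2\le Z\Lambda^{-s-1}\En(f)$. In particular, $\|f-f(\emptyset)\|^2\le(Z/\Lambda)\En(f)$ and $\trel\le Z/\Lambda$.
\end{lem}
\begin{IEEEproof}
Let $|I|=i>s$, and delete nodes of $I$ in uniformly random order until $s$ remain. This path has at most $i$ links. It uses a given link $(J,J-v)$ with $J\subseteq I$ and $|J|=j>s$ with probability $1/(j\binom ij)\le1/i$. By Cauchy--Schwarz,
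\[
(f(I)-f_s(I))^2\le\sum_{J\subseteq I,\ |J|>s}\ \sum_{v\in J}(f(J)-f(J-v))^2 .
\]
For fixed $J$, the sets $J'\cup(I\setminus J)$ with $J'\subseteq J\subseteq I\in\Omega$ are distinct members of $\Omega$. Hence $\sum_{I\supseteq J}w(I)\le w(J)Z\Lambda^{-|J|}$. Multiply the display by $w(I)$ and sum over $I$.
\end{IEEEproof}

\subsection{A first general bound}

Lemma~\ref{lem:descent} is effective when $Z$ is small, and the next lemma is effective when $Z$ is large. For $\nu=1$ it is due to \cite{FF25}. The proof in Appendix~A follows the induction of \cite{CSY25}.

\begin{lem}\label{lem:monotone}
$\trel\le4\Lambda^{n-1}/Z$.
\end{lem}

Multiplying the two bounds shows that $\trel\le2\Lambda^{n/2-1}$ for all $n$, all $\nu>0$ and all down-closed $\Omega$.

\section{Complete partite graphs}
\label{sec3}

In this section $G$ is complete partite, with $K\ge2$ components $C_1,\dots,C_K$ of sizes $L_1\ge\dots\ge L_K$. The state space consists of the cubes $2^{C_k}$, glued together at $\emptyset$.

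\subsection{Uniform growth rate}

\begin{thm}\label{thm:uniform}
Let $\nu\ge1$, $U=\sum_{k\ge2}\Lambda^{L_k}$ and
\[
\tau=\frac{\Lambda^{L_2}}{L_2\nu}+\frac{\min\{\Lambda^{L_1},U\}}{L_1\nu}.
\]
There are universal constants $c_1,c_2>0$ such that $c_1\tau\le\tmix(1/4)\le c_2\,(\tau+\Lambda^{-1}\log L_1)$.
\end{thm}

For a fixed graph both bounds are of order $\nu^{L_2-1}$. The second term of $\tau$ shows that many small components can together slow down the network by more than the second-largest component does.

\begin{IEEEproof}
Let $w_k=\Lambda^{L_k}-1\ge\Lambda^{L_k}/2$. The indicator of the nonempty subsets of $C_k$ has energy $L_k\nu$ and variance at least $\frac12\min\{w_k,Z-w_k\}$. Taking $k=1,2$ gives $\trel\ge\tau/8$, and \eqref{standard} yields the lower bound.

For the upper bound we use the following fact about finite irreducible reversible processes in continuous time (\cite[Thm.~4.6]{AF}; see also \cite{LW98}). Suppose that from every initial state there is a randomized stopping time of mean at most $t_0$, and that the law of the stopped state does not depend on the initial state. Then $\tmix(1/4)$ is at most a universal constant times $t_0$.

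By the formula for passage times of birth-and-death processes, the mean time to reach $\emptyset$ from any state in a component of size $L$ is at most
\[
\sum_{j=1}^L\frac{\Lambda^L}{j\binom Lj\nu^j}\le\frac{\Lambda^L}{L\nu}\sum_{j=0}^{L-1}\binom{L-1}j^{-1}\le\frac{3\Lambda^L}{L\nu}.
\]
The last expression is nondecreasing in $L$. If $U\ge\Lambda^{L_1}$, we stop at $\emptyset$, which takes mean time at most $3\tau$.

Suppose that $U<\Lambda^{L_1}$, and write $L=L_1$. First wait until the process is in $2^{C_1}$. From then on, erase the excursions into other components. What remains is a process $Y$ of $L$ independent nodes, each resampled at rate $\Lambda$ to be active with probability $\nu/\Lambda$. Stop at the time $\sigma$, on the clock of $Y$, by which every node has been resampled. Then $Y_\sigma$ has the product law, and $\E\sigma\le(1+\log L)/\Lambda$.

Excursions into $C_k$ start at rate $L_k\nu$ while $Y=\emptyset$, and have mean length $w_k/(L_k\nu)$. They therefore add mean time at most $U$ per unit of time that $Y$ spends at $\emptyset$. Moreover,
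\[
\PP(Y_t=\emptyset,\sigma>t)=\PP(Y_t=\emptyset)-\Lambda^{-L}\PP(\sigma\le t)\le\Lambda^{-L}\big[(1+\nu e^{-\Lambda t})^L-1\big]+\Lambda^{-L}\PP(\sigma>t).
\]
The first term integrates to $\Lambda^{-L-1}\sum_{j\ge1}\binom Lj\nu^j/j\le2/(L\nu)$, since $1/j\le2/(j+1)$. The total mean time is thus at most
\[
\frac{3\Lambda^{L_2}}{L_2\nu}+\E\sigma+U\Big(\frac2{L\nu}+\Lambda^{-L}\E\sigma\Big)\le3\tau+2\E\sigma .
\]
As $\tau\ge1$, the upper bound follows.
\end{IEEEproof}

\subsection{Limit profile}

\begin{thm}\label{thm:profile}
Fix $G$ with $L_2\ge2$. Let $r=|\{k\ge2:L_k=L_2\}|$ and $u=\nu^{L_2-1}$. For every $t>0$,
\[
\lim_{\nu\to\infty}d(tu)=
\begin{cases}
\exp\big(-\frac{L_1L_2}{L_1+rL_2}\,t\big),&L_1>L_2,\\[2pt]
\frac r{r+1}\,e^{-L_2t},&L_1=L_2.
\end{cases}
\]
Hence, for $0<\epsilon<1/2$, the ratio $\tmix(\epsilon)/\nu^{L_2-1}$ tends to $(\frac1{L_2}+\frac r{L_1})\log\frac1\epsilon$ in the first case, and to $\frac1{L_2}\log\frac r{(r+1)\epsilon}$ in the second.
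\end{thm}
\begin{IEEEproof}
We use two results from \cite[Secs.~II--IV]{ZBL12}. The time to reach $\emptyset$ from a nonempty subset of $C_k$ has mean asymptotic to $\nu^{L_k-1}/L_k$. If $L_1>L_2$, the time to reach the state $C_1$ from a nonempty subset of a component of size $L_2$ has mean asymptotic to $(1/L_2+r/L_1)u$. Both times, divided by their means, converge in law to ${\rm Exp}(1)$.

Let $\mathcal S=\{C_k:L_k=L_1\}$ be the set of dominant states, so that $\pi(\mathcal S)\to1$. By stationarity,
\begin{equation}\label{stay}
\sup_{t\ge0}\PP_x(X_t\notin\mathcal S)\le(1-\pi(\mathcal S))/\pi(x)=o(1),\qquad x\in\mathcal S .
\end{equation}

Let $L_1>L_2$. By \eqref{stay}, $d(tu)$ equals, up to $o(1)$, the largest probability of not having reached $C_1$ by time $tu$. A start in a component of size $L_2$ is asymptotically the worst. Indeed, the passage from there to $C_1$ visits $\emptyset$ and subsets of $C_1$ of every size, while smaller components are left in time $o(u)$. This proves the first case.

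Let $L_1=L_2$. From $\emptyset$ the process enters a largest component with a fixed positive probability, and then climbs straight to $\mathcal S$ with probability $1-o(1)$. Visits to smaller components take time $o(u)$. So $\mathcal S$ is reached from $\emptyset$ in time $o(u)$ in probability. By symmetry, the state reached is uniform on $\mathcal S$ and independent of the hitting time. From then on the law of the process is within $o(1)$ of $\pi$.

A start outside the largest components therefore gives the law $\pi+o(1)$ at time $tu$. From a nonempty subset of a largest component $C$, the process first climbs to $C$ with probability $1-o(1)$. By \eqref{stay} and the exponential law of the escape time, its law at time $tu$ is $e^{-L_2t}\delta_C+(1-e^{-L_2t})\pi+o(1)$. Since $\pi(C)\to1/(r+1)$, the second case follows.
\end{IEEEproof}

\begin{rem}
The same proof applies to the aggregated process used in \cite{ZBL12}. It confirms \eqref{old}. It also shows that the explicit constant $\epsilon^{-1}(1/L_1+1/L_2)$ in the upper bound of \cite[Sec.~V]{ZBL12} is too small when $L_1>L_2$ and $r$ is large.
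\end{rem}

\section{Arbitrary interference graphs}
\label{sec4}

\subsection{Main result}

Put
\[
m=\lfloor n/2\rfloor,\qquad G_n=K_{m,n-m},\qquad H_n=H(\Lambda^m,\Lambda^{n-m}),\qquad t^*=\frac{4H_n}{n\nu}.
\]
Thus $t^*=2\Lambda^{n/2}/(n\nu)$ for even $n$, and $t^*=4\Lambda^{(n+1)/2}/(n\nu(2+\nu))$ for odd $n$.

\begin{thm}\label{thm:main}
Fix $\nu_0>0$.

{\rm(a)} There is a constant $C(\nu_0)$ with the following property. If $n\ge2$, $\nu\ge\nu_0$ and $n\nu\ge C(\nu_0)$, then every graph $G$ on $n$ nodes that is not isomorphic to $G_n$ satisfies $\trel(G)<\trel(G_n)$.

{\rm(b)} As $n\to\infty$, uniformly in $\nu\ge\nu_0$,
\[
\max_\Omega\trel(\Omega)\sim\trel(G_n)\sim t^*,
\]
where the maximum is over all down-closed families on $n$ nodes.
\end{thm}

The proof rests on a trade-off. We show that a nearly extremal network has exactly two phases. If they overlap in a bottleneck of weight $\beta$, then their weights can have a geometric mean of at most $\Lambda^{n/2}\sqrt\beta$. The capacity of the bottleneck, however, grows linearly in $\beta$. The slowest network therefore has the smallest possible bottleneck, which is the empty state alone.

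Until Subsection~\ref{sub:fixed}, $n$ is large, and asymptotic notation refers to $n\to\infty$, uniformly in $\nu\ge\nu_0$ and in $\Omega$. Set
\[
s=\lceil n^{1/4}\rceil,\qquad\ell=\lceil n^{1/2}\rceil,\qquad D=\lfloor n/2-n^{3/4}\rfloor,\qquad\theta=\Lambda^{-s/10}.
\]
Then $(n\Lambda)^c\theta\to0$ for every fixed $c$. Write $T=\trel(\Omega)$, and call $\Omega$ \emph{slow} if $T\ge\theta\Lambda^{n/2}$. A family that is not slow has $T=o(t^*)$. In the next two subsections $\Omega$ is slow, so that Lemmas~\ref{lem:descent} and~\ref{lem:monotone} give
\begin{equation}\label{ZT}
T\le Z\le4\theta^{-2}T .
\end{equation}

\subsection{Decomposition into two phases}

A node $v\notin I$ is \emph{available} for $I$ in a family if $I+v$ belongs to that family.

\begin{lem}\label{lem:prune}
There is a nonempty down-closed $\Omega'\subseteq\Omega$ in which every set of size at most $2\ell$ has at least $D$ available nodes, and such that
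$R=(\Omega\setminus\Omega')\cup\{I\in\Omega:|I|<\ell\}$ satisfies $w(R)\le\theta^{10}T$.
\end{lem}
\begin{IEEEproof}
As long as the current family contains a set $S$ of size at most $2\ell$ with fewer than $D$ available nodes, delete $S$ and all its supersets. This keeps the family down-closed and removes weight at most $w(S)\Lambda^D$. Each $S$ is used at most once, and the sets of size at most $2\ell$ have total weight at most $(1+n\nu)^{2\ell}\le(n\Lambda)^{2\ell}$. Hence
\[
w(R)\le2\Lambda^D(n\Lambda)^{2\ell}=\Lambda^{n/2-n^{3/4}+O(\ell\log n)}\le\theta^{11}\Lambda^{n/2}\le\theta^{10}T .
\]
This is less than $Z$, so $\Omega'$ is nonempty.
\end{IEEEproof}

From now on availability refers to $\Omega'$. Let $\Gamma=\{I\in\Omega':|I|\ge s\}$, and join two members of $\Gamma$ if one contains the other. We call the connected components of this graph \emph{phases}.

\begin{lem}\label{lem:phases}
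There are exactly two phases, $\Gamma_1$ and $\Gamma_2$. Fix $I_i\in\Gamma_i$, and put $Q_2=\Gamma_2\setminus R$ and $Q_1=\Omega\setminus Q_2$. Given $f$ with $\En(f)=1$, let $F_i=F(I_i)$, and let $\bar f$ equal $F_i$ on $Q_i$. Then
\begin{equation}\label{flat}
|F(I)-F_i|\le13\theta^5\quad(I\in\Gamma_i),\qquad\|f-\bar f\|^2=O(\theta^8T).
\end{equation}
\end{lem}
\begin{IEEEproof}
The family $\Gamma$ is nonempty by Lemma~\ref{lem:prune}. Take any three of its members and replace each by a subset of size $s$. Since $3D>n$, two of the three sets have a common available node. Add it to both, and perform this step $3s$ times in total. The sizes stay at most $4s\le2\ell$. Some pair receives at least $s$ common nodes, and these nodes form a member of $\Gamma$.

So among any three members of $\Gamma$, two are at distance at most $6$. Hence there are at most two phases. Each has diameter at most $13$, because a geodesic of length $14$ contains three points at mutual distance at least $7$. By Lemma~\ref{lem:cube}, $F$ changes by at most $\Lambda^{-s/2}=\theta^5$ between joined sets. This proves the first estimate.

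For the second, Lemma~\ref{lem:descent} gives $\|f-f_s\|^2\le\theta^{10}Z$. If $|I|\ge\ell$, the $s$-element subsets of $I$ have weight at least $(\ell\nu/s)^s\ge\Lambda^s$, so $|f_s(I)-F(I)|\le\theta^5$ by Lemma~\ref{lem:cube}. That lemma also gives $|F(I)-f(\emptyset)|\le1$ for all $I$. Therefore $|f_s-\bar f|\le14\theta^5$ outside $R$, and $|f_s-\bar f|\le3$ on the members of $R$ of size at least $\ell$.

The sets of size less than $\ell$ form a down-closed family of weight at most $w(R)$. Applying Lemma~\ref{lem:descent} to this family, and using $|F_1-f(\emptyset)|\le1$, we see that they contribute at most $4w(R)$ to $\|f-\bar f\|^2$. Altogether $\|f-\bar f\|^2=O(\theta^{10}Z+w(R))=O(\theta^8T)$ by \eqref{ZT}.

If there were only one phase, the same estimate would hold with a constant $\bar f$. Then $\Var(f)=o(T)$ for all $f$ of unit energy, contrary to the definition of $T$.
\end{IEEEproof}

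Now let $f$ be an eigenfunction for the spectral gap, with $\En(f)=1$ and $\|f\|^2=\Var(f)=T$. Put $W_i=w(Q_i)$ and $\Delta=F_1-F_2$. By \eqref{flat} and the triangle inequality,
\begin{equation}\label{twovalue}
H(W_1,W_2)\Delta^2=\Var(\bar f)=(1+O(\theta^4))T .
\end{equation}
We have $|\Delta|\le2$ and $H(W_1,W_2)\le\min\{W_1,W_2,Z/4\}$. Together with \eqref{ZT} and Lemma~\ref{lem:prune}, this gives
\begin{equation}\label{sizes}
W_i\ge T/5,\qquad|\Delta|\ge\theta/2,\qquad w(\Gamma_i\setminus R)=(1-O(\theta^{10}))W_i .
\end{equation}

\subsection{Capacity of the bottleneck}

Let $\D_i$ be the family of all subsets of members of $\Gamma_i$. The \emph{bottleneck} is $\B=\D_1\cap\D_2$, with weight $\beta=w(\B)\ge1$. Its members have size less than $s$, since a larger one would belong to both phases. Let $\En_\B\le1$ be the total energy of the links whose lower endpoint lies in $\B$.

\begin{prop}\label{prop:capacity}
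$\displaystyle T\le(\En_\B+o(1))\,\frac4{n\nu}\,H\Big(\frac{W_1}\beta,\frac{W_2}\beta\Big)$.
\end{prop}

The proof uses the following estimate, which is proved in Appendix~B.

\begin{lem}\label{lem:radial}
Let $\J\subseteq\Omega$ consist of sets of size at most $s$, and let $h\ge\ell$. For each $J\in\J$ let $M(J)\in\Omega$ be a superset of $J$ of size $|J|+h$. Let $\En'$ be the total energy of the links whose lower endpoint contains a member of $\J$. If $\En(f)=1$, then
\[
\Big(\sum_{J\in\J}w(J)\big(f(J)-F(M(J))\big)^2\Big)^{1/2}\le2\Big(\frac{\En'}{h\nu}\Big)^{1/2}+\theta^5w(\J)^{1/2}.
\]
\end{lem}

\begin{IEEEproof}[Proof of Proposition~\ref{prop:capacity}]
Let $S\in\B$, and choose in each phase a superset of $S$ of size $s$. As long as these two sets have a common available node, add it to both. This ends in fewer than $s$ steps, because the two sets remain in different phases. Their sets of available nodes are then disjoint. We can thus choose disjoint sets $N_1(S),N_2(S)\subseteq V\setminus S$, each of size $D$, such that $S+v\in\D_i$ for $v\in N_i(S)$.

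Consider all triples $(i,S,v)$ with $S\in\B$ and $v\in N_i(S)$. Give each the weight $w(S+v)=\nu w(S)$, and take weighted Euclidean norms in the identity
\[
f(S)-F_i=[f(S)-f(S+v)]+[f(S+v)-F_i].
\]
Since $(f(S)-F_1)^2+(f(S)-F_2)^2\ge\Delta^2/2$, the left side has norm at least $\xi=(D\nu\beta\Delta^2/2)^{1/2}$. Distinct triples give distinct links, so the first bracket has norm at most $\En_\B^{1/2}$.

For the second bracket, fix $i$ and let $\J_i$ be the family of the sets $S+v$ that occur. It has weight at most $D\nu\beta$, and each of its members arises from at most $s$ pairs $(S,v)$. Each $J\in\J_i$ lies in a member of $\Gamma_i$ of size $s$. By adding available nodes, this member extends to some $M(J)\in\Gamma_i$ of size $|J|+\ell$. By Lemma~\ref{lem:radial} and \eqref{flat}, the second bracket has norm at most
\[
\sqrt{2s}\,\big(2(\ell\nu)^{-1/2}+14\theta^5(D\nu\beta)^{1/2}\big)=o(1)+o(\xi),
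\]
where we used $s=o(\ell)$ and $|\Delta|\ge\theta/2$. Hence $\xi^2\le\En_\B+o(1)$. Substitute $\Delta^2=2\xi^2/(D\nu\beta)$ into \eqref{twovalue} and use $D\sim n/2$.
\end{IEEEproof}

Put $x_i=w(\D_i)/\beta>1$. By \eqref{sizes}, $W_i/\beta\le(1+o(1))x_i$, so
\begin{equation}\label{key}
T\le(\En_\B+o(1))\,\frac4{n\nu}\,H(x_1,x_2).
\end{equation}

\begin{lem}\label{lem:harris}
If $\B=\{\emptyset\}$, there is a partition $V=A\cup B$ with $\D_1\subseteq2^A$ and $\D_2\subseteq2^B$. Otherwise $x_1x_2\le\Lambda^{n-1}$. In both cases $x_1\le\Lambda^k$ and $x_2\le\Lambda^{n-k}$ for some integer $1\le k\le n-1$.
\end{lem}
\begin{IEEEproof}
If $\B=\{\emptyset\}$, no node occurs in both $\D_1$ and $\D_2$. This gives the partition, and we take $k=|A|$.

Otherwise $\B$ contains a singleton, so $\beta\ge\Lambda$. Harris's inequality \cite{H60} states that two down-closed families are positively correlated under a product measure. For the measure $w/\Lambda^n$ on $2^V$ it gives $w(\D_1)w(\D_2)\le\Lambda^n\beta$. Hence $x_1x_2\le\Lambda^n/\beta\le\Lambda^{n-1}$. Choose $k$ with $\Lambda^{k-1}<x_1\le\Lambda^k$. Then $x_2<\Lambda^{n-k}$, and $1\le k\le n-1$ because $x_1,x_2>1$.
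\end{IEEEproof}

\subsection{Large networks}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}(b)]
The function $1/H(\Lambda^k,\Lambda^{n-k})=\Lambda^{-k}+\Lambda^{k-n}$ is convex in $k$, and over the integers it is minimal at $k=m$. Thus $H(x_1,x_2)\le H_n$ by Lemma~\ref{lem:harris}, and \eqref{key} gives $T\le(1+o(1))t^*$ for slow families. All other families have $T=o(t^*)$. The matching lower bound for $G_n$ is \eqref{test}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}(a) for $n\ge n_0(\nu_0)$]
Suppose that $T=\trel(G)\ge\trel(G_n)$. By part (b), $G$ is slow, and \eqref{key} forces
\begin{equation}\label{tight}
H(x_1,x_2)=(1-o(1))H_n,\qquad\En_\B=1-o(1).
\end{equation}

\emph{Step 1: the bottleneck is $\{\emptyset\}$.} Otherwise $H(x_1,x_2)\le\frac12\sqrt{x_1x_2}\le\frac12\Lambda^{(n-1)/2}$. For both parities of $n$ we have $H_n\ge\Lambda^{(n+1)/2}/(1+\Lambda)$. Then $H(x_1,x_2)/H_n\le(2+\nu_0)/(2+2\nu_0)<1$, contrary to \eqref{tight}. So $\beta=1$, and Lemma~\ref{lem:harris} provides a partition $V=A\cup B$.

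\emph{Step 2: $A$ and $B$ are independent sets of sizes $m$ and $n-m$, in some order.} If the smaller side has at most $m-1$ nodes, then
\[
\frac1{x_1}+\frac1{x_2}-\frac1{H_n}\ge\nu\Lambda^{-m}-\nu\Lambda^{m-n-1}\ge\nu^2\Lambda^{-m-1}.
\]
If the sizes are $m$ and $n-m$ and, say, $A$ contains an edge, then $x_1\le(1+2\nu)\Lambda^{|A|-2}$. The same difference is then at least $\nu^2\Lambda^{-m-1}/(1+2\nu)$. Since $H_n\ge\Lambda^m/2$, in either case
\[
\frac{H_n}{H(x_1,x_2)}\ge1+\frac{\nu^2}{2(1+\nu)(1+2\nu)} .
\]
The right side is bounded away from $1$ for $\nu\ge\nu_0$, which contradicts \eqref{tight}.

\emph{Step 3: all edges between $A$ and $B$ are present.} Suppose that $a\in A$ and $b\in B$ are not adjacent. Apply Lemma~\ref{lem:radial} with $\J=\{\{a\}\}$ and $M(\{a\})=A$. Here $\En'\le1-\En_\B=o(1)$. Also $|F(A)-F_1|\le\theta^5$ by Lemma~\ref{lem:cube}, because $I_1\subseteq A$. It follows that $f(\{a\})=F_1+o((n\nu)^{-1/2})$, and likewise $f(\{b\})=F_2+o((n\nu)^{-1/2})$.

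By \eqref{twovalue}, $\Delta^2\ge(1-o(1))t^*/H_n=(4-o(1))/(n\nu)$. The two links from $\{a,b\}$ to $\{a\}$ and $\{b\}$ therefore have total energy at least
\[
\tfrac12\nu^2\big(f(\{a\})-f(\{b\})\big)^2\ge\nu_0/n .
\]
Restrict $f$ to $2^A\cup2^B$, the state space of $G_n$. These two links are lost, so the restriction has energy at most $1-\nu_0/n$. The smaller state space still contains $\Gamma_1\setminus R$ and $\Gamma_2\setminus R$. By \eqref{flat}--\eqref{sizes}, the restriction has variance at least $(1-O(\theta^4))T$. Hence
\[
(1-O(\theta^4))T\le(1-\nu_0/n)\,\trel(G_n)\le(1-\nu_0/n)T .
\]
This is impossible, as $\theta^4=o(1/n)$. So $G$ is isomorphic to $G_n$.
\end{IEEEproof}

\subsection{Fixed networks with large activation rates}
\label{sub:fixed}

Only finitely many graphs have fewer than $n_0(\nu_0)$ nodes. The next lemma therefore completes the proof of Theorem~\ref{thm:main}(a).

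\begin{lem}
Let $G$ be a fixed graph on $n\ge2$ nodes that is not isomorphic to $G_n$. Then $\trel(G)<\trel(G_n)$ for all sufficiently large $\nu$.
\end{lem}
\begin{IEEEproof}
Asymptotic notation now refers to $\nu\to\infty$. By \eqref{test}, $\trel(G_n)\ge(\kappa-o(1))\nu^{m-1}$, where $\kappa=\frac1m$ for even $n$ and $\kappa=\frac1m+\frac1{m+1}$ for odd $n$. For $n=2$ we have $\trel(G)=1/\Lambda\to0$. For $n=3$, $G$ is a disjoint union of cliques, so $\trel(G)\le1<\kappa$.

Let $m\ge2$ and $\En(f)=1$. Along a path of bounded length whose states all have size at least $j$, the function $f$ changes by $O(\nu^{-(j+1)/2})$. Let $A$ be a maximum independent set. The path from $I$ down to $I\cap A$ and up to $A$ gives
\[
w(I)(f(I)-f(A))^2=O(\nu^{|I\setminus A|-1}),\qquad|I\setminus A|\le\min\{|A|,n-|A|\}\le m .
\]
So $\trel(G)=O(\nu^{m-2})$ unless some independent set $B$ of size $m$ is disjoint from $A$. Assume that such a $B$ exists.

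\emph{Case 1: $V=A\cup B$.} This always holds for even $n$. Some $a\in A$ and $b\in B$ are not adjacent. The path through $\{b\}$, $\{a,b\}$ and $\{a\}$ shows that the term $I=B$ is $O(\nu^{m-2})$. Any other $I$ with $|I\setminus A|=m$ has the form $B+a'$, which requires $n$ to be odd and $a'$ to be isolated. If there is no such $I$, then $\trel(G)=O(\nu^{m-2})$. This settles even $n$.

If there is such an $I$, then $\trel(G)=\max\{\trel(G-a'),1/\Lambda\}$. By the even case this is $O(\nu^{m-2})$, unless $G-a'$ is $G_{2m}$. The estimate of Case~2 applies to $G_{2m}$ as well, and covers this possibility.

\emph{Case 2: $|A|=m$ and at most one node lies outside $A\cup B$.} We show that $\Var(f)\le(\frac4{3m}+o(1))\nu^{m-1}$. This suffices, since $\frac4{3m}<\frac1m+\frac1{m+1}$.

The values of $f$ lie in an interval of length $O(\nu^{-1/2})$, so sets of size less than $m$ contribute $O(\nu^{m-2})$ to the variance. On intersecting sets the values differ by $O(1/\nu)$, and every maximum independent set meets $A$ or $B$. If a chain of intersecting maximum independent sets joins $A$ to $B$, then $\Var(f)=O(\nu^{m-2})$.

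Otherwise, after possibly exchanging $A$ and $B$, all maximum independent sets other than $B$ lie in $V\setminus B$. There are at most two of them, since three would make $V\setminus B$ an independent set of size $m+1$. Hence
\[
\Var(f)\le\tfrac23\nu^m(f(A)-f(B))^2+o(\nu^{m-1}).
\]
The links at $\emptyset$ give $\frac12m\nu(f(A)-f(B))^2\le1+o(1)$, and the claim follows.
\end{IEEEproof}

\section{Mixing times}
\label{sec5}

\subsection{Main result}

We return to the asymptotic conventions for $n\to\infty$. Define
\[
M_\epsilon(x,y)=H(x,y)\log\frac{\max\{x,y\}}{\epsilon(x+y)}.
\]

\begin{thm}\label{thm:mix}
Fix $\nu_0>0$ and $0<\epsilon<1/2$. Let $n\to\infty$, and let $\Omega$ range over the down-closed families on $n$ nodes. Uniformly in $\nu\ge\nu_0$,
\[
(1-o(1))\,t^*\log\frac1{2\epsilon}\le\tmix(\epsilon;G_n)\le\max_\Omega\tmix(\epsilon;\Omega)\le(1+o(1))\,t^*\log\frac1\epsilon .
\]
If $\epsilon\le1/(2e)$, then moreover
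\[
\max_\Omega\tmix(\epsilon;\Omega)\sim\max_{1\le k<n}\tmix(\epsilon;K_{k,n-k})\sim\frac4{n\nu}\max_{1\le k<n}M_\epsilon(\Lambda^k,\Lambda^{n-k}).
\]
\end{thm}

The upper bound in \eqref{standard} would lose a factor of order $n\log\Lambda$. We avoid this loss by showing that a slow network approaches equilibrium like a process with two states.

\subsection{Two-state approximation}

\begin{prop}\label{prop:twostate}
Let $\Omega$ be slow, and put $\pi_i=W_i/Z$ and $\pi_*=\max\{\pi_1,\pi_2\}$. Then $d(t)=\pi_*e^{-t/T}+o(1)$ uniformly in $t\ge\theta T$. In particular, $\tmix(\epsilon)\sim T\log(\pi_*/\epsilon)$ for fixed $0<\epsilon<1/2$.
\end{prop}
\begin{IEEEproof}
Let $0<1/T\le\lambda'$ be the three smallest eigenvalues of minus the generator. The span of the corresponding eigenfunctions contains a nonzero $g$ whose averages over $2^{I_1}$ and $2^{I_2}$ both vanish. By \eqref{flat}, $\|g\|^2\le O(\theta^8T)\En(g)\le O(\theta^8T)\lambda'\|g\|^2$. So $\lambda'T\ge c\,\theta^{-8}$ for a constant $c>0$.

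Let $\phi$ be the eigenfunction for $1/T$, normalized in $L^2(\pi)$. Since $\log(1/\pi_{\min})=O(n\log\Lambda)$, the spectral expansion gives, for all $x$ and all $t\ge\theta T$,
\begin{equation}\label{expansion}
\Big\|\frac{\PP_x(X_t=\cdot)}{\pi(\cdot)}-1-e^{-t/T}\phi(x)\phi\Big\|_{L^2(\pi)}\le\pi_{\min}^{-1/2}e^{-\lambda't}\le\theta^{10}.
\end{equation}
Therefore $d(t)=\frac12e^{-t/T}\|\phi\|_\infty\|\phi\|_{L^1(\pi)}+O(\theta^{10})$, and it remains to evaluate the two norms.

Let $\rho=\sqrt{\pi_1\pi_2}$. By \eqref{ZT} and \eqref{sizes}, $\rho\ge\theta/7$. Let $\psi$ equal $\pi_2/\rho$ on $Q_1$ and $-\pi_1/\rho$ on $Q_2$, so that $\psi$ has mean zero and norm one. The conditional expectation of $\phi$ given the partition $\{Q_1,Q_2\}$ is $\zeta\psi$ for some $\zeta$, which we may take to be nonnegative. By \eqref{flat}, $\|\phi-\zeta\psi\|_{L^2(\pi)}=O(\theta^4)$. Hence $\zeta=1-o(1)$, $\|\phi\|_{L^1(\pi)}\sim2\rho$ and $\|\phi\|_\infty\ge\zeta\pi_*/\rho$.

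For the reverse inequality, integrate \eqref{expansion} over $Q_1$ and $Q_2$ at time $t=\theta T$:
\[
0\le\pi_1+e^{-\theta}\zeta\rho\,\phi(x)+\theta^{10},\qquad0\le\pi_2-e^{-\theta}\zeta\rho\,\phi(x)+\theta^{10}.
\]
Thus $\|\phi\|_\infty\sim\pi_*/\rho$, which proves the formula for $d(t)$. The last assertion follows because $d$ is nonincreasing and $\pi_*\ge1/2$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:mix}]
If $\Omega$ is not slow, \eqref{standard} gives $\tmix(\epsilon)=O(\theta\Lambda^{n/2}n\log\Lambda)=o(t^*)$. The first assertion now follows from Proposition~\ref{prop:twostate} and Theorem~\ref{thm:main}(b).

Let $\epsilon\le1/(2e)$. The function $M_\epsilon$ is continuous, symmetric and homogeneous of degree one. It is also nondecreasing in each variable. Indeed, for $x\ge y$ both factors increase with $x$, and with $z=x/(x+y)\ge1/2$,
\[
\partial_yM_\epsilon=z^2\log(z/\epsilon)-z(1-z)\ge z(2z-1)\ge0 .
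\]
For slow $\Omega$, Propositions~\ref{prop:capacity} and~\ref{prop:twostate} and Lemma~\ref{lem:harris} therefore give, for some $1\le k<n$,
\[
\tmix(\epsilon)\le\frac{4+o(1)}{n\nu}M_\epsilon\Big(\frac{W_1}\beta,\frac{W_2}\beta\Big)\le\frac{4+o(1)}{n\nu}M_\epsilon(\Lambda^k,\Lambda^{n-k}).
\]

Conversely, let $k$ maximize $M_\epsilon(\Lambda^k,\Lambda^{n-k})$. Comparison with $k=m$ shows that $H(\Lambda^k,\Lambda^{n-k})\ge H_n/\log(1/\epsilon)$, so $\Lambda^k$ and $\Lambda^{n-k}$ both satisfy this lower bound. By \eqref{test}, the graph $K_{k,n-k}$ has $T\ge(4-o(1))H(\Lambda^k,\Lambda^{n-k})/(n\nu)$, and it is slow.

Each of its phases lies in one of its two cubes, and $w(R)\le\theta^{10}T=o(H_n)$. So the phases lie in different cubes, and $W_1,W_2$ are asymptotic to $\Lambda^k,\Lambda^{n-k}$ in some order. Proposition~\ref{prop:twostate} gives the matching lower bound.
\end{IEEEproof}

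\begin{rem}
For even $n$ and $y=\Lambda^{n-2k}\ge1$, we have $M_\epsilon(\Lambda^k,\Lambda^{n-k})=\Lambda^{n/2}\frac{\sqrt y}{1+y}\log\frac y{\epsilon(1+y)}$. This expression has positive derivative at $y=1$. So if $\nu$ is a sufficiently small constant and $n$ is large, $K_{m-1,m+1}$ has a larger mixing time than $K_{m,m}$, although its relaxation time is smaller.
\end{rem}

\section{Conclusion and extensions}
\label{sec6}

For complete partite graphs we have sharpened the estimate \eqref{old} to a limit profile and to bounds that are uniform in the graph. For activation rates bounded away from zero and $n\nu$ large, we have shown that no other interference graph on $n$ nodes relaxes as slowly as the balanced complete bipartite graph.

We have not proved that $G_n$ is extremal for every pair $(n,\nu)$. In particular, the sharp results do not cover $\nu\to0$, where we only have the bound $\trel\le2\Lambda^{n/2-1}$. For constraints that are not pairwise, we have established extremality only up to a factor $1+o(1)$. The exact constant in the worst-case mixing time for $\epsilon>1/(2e)$ also remains open, as does the case of node-dependent activation rates.

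\begin{thebibliography}{99}
\bibitem{ZBL12} A. Zocca, S. C. Borst and J. S. H. van Leeuwaarden, ``Mixing properties of CSMA networks on partite graphs,'' arXiv:1209.2859, 2012.
\bibitem{ZBL14} A. Zocca, S. C. Borst and J. S. H. van Leeuwaarden, ``Slow transitions, slow mixing and starvation in dense random-access networks,'' arXiv:1403.3325, 2014.
\bibitem{NZB16} F. R. Nardi, A. Zocca and S. C. Borst, ``Hitting times asymptotics for hard-core interactions on grids,'' arXiv:1503.06757, 2015.
\bibitem{Z17} A. Zocca, ``Tunneling of the hard-core model on finite triangular lattices,'' arXiv:1701.07004, 2017.
\bibitem{HNT18} F. den Hollander, F. R. Nardi and S. Taati, ``Metastability of hard-core dynamics on bipartite graphs,'' arXiv:1710.10232, 2017.
\bibitem{GT06} D. Galvin and P. Tetali, ``Slow mixing of Glauber dynamics for the hard-core model on regular bipartite graphs,'' \emph{Random Structures Algorithms}, vol. 28, 2006.
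\bibitem{M25} M. Marin, ``Subexponential and parameterized mixing times of Glauber dynamics on independent sets,'' arXiv:2504.18427, 2025.
\bibitem{ACTT18} S. G. Aksoy, F. Chung, M. Tait and J. Tobin, ``The maximum relaxation time of a random walk,'' arXiv:1804.05500, 2018.
\bibitem{DM14} J. Ding and E. Mossel, ``Mixing under monotone censoring,'' arXiv:1311.5945, 2013.
\bibitem{FF25} Y. Fei and R. Ferreira Pinto Jr., ``On the spectral expansion of monotone subsets of the hypercube,'' arXiv:2505.02685, 2025.
\bibitem{CSY25} F. Chang, G. Sun and L. Yu, ``Functional inequalities and random walks on increasing subsets of the hypercube,'' arXiv:2506.09852, 2025.
\bibitem{S68} M. Simonovits, ``A method for solving extremal problems in graph theory, stability problems,'' in \emph{Theory of Graphs (Tihany, 1966)}, Academic Press, 1968, pp. 279--319.
\bibitem{AF} D. Aldous and J. A. Fill, \emph{Reversible Markov Chains and Random Walks on Graphs}, online monograph, 2002.
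\bibitem{LW98} L. Lov\'asz and P. Winkler, ``Reversal of Markov chains and the forget time,'' \emph{Combin. Probab. Comput.}, vol. 7, pp. 189--204, 1998.
\bibitem{H60} T. E. Harris, ``A lower bound for the critical probability in a certain percolation process,'' \emph{Proc. Cambridge Philos. Soc.}, vol. 56, pp. 13--20, 1960.
\end{thebibliography}

\appendix

\subsection{Proof of Lemma~\ref{lem:monotone}}

Let $p=\nu/\Lambda$ and $q=1/\Lambda$. In this proof, norms, energies and variances on a ground set of size $n$ use the weights $w/\Lambda^n$. This leaves the ratio of variance to energy unchanged. Put $a=Z/\Lambda^n\le1$ and $g(a)=\Lambda a/(4-2a)$. We prove by induction on $n$ that
\[
\En(f)\ge g(a)\Var(f)
\]
for every nonempty down-closed family. This implies the lemma. The case $n=0$ is trivial.

Fix a node $v$. On the ground set $V-v$, consider the down-closed families $\Omega_0=\{I:I\in\Omega\}$ and $\Omega_1=\{I:I+v\in\Omega\}\subseteq\Omega_0$. Their masses $a_0\ge a_1$ satisfy $a=qa_0+pa_1$. If $\Omega_1$ is empty, the claim follows from the induction hypothesis, because $g$ is increasing.

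Otherwise let $f^0(I)=f(I)$ on $\Omega_0$ and $f^1(I)=f(I+v)$ on $\Omega_1$, with means $m_0,m_1$ and variances $V_0,V_1$. Then
\[
\En(f)=q\En(f^0)+p\En(f^1)+p\|f^1-f^0\|_{\Omega_1}^2,\qquad\Var(f)=qV_0+pV_1+\frac{pqa_0a_1}a(m_1-m_0)^2 .
\]
Put $\delta=a_0-a_1$ and
\[
\alpha=q(g(a_0)-g(a))=\frac{p\delta}{(2-a_0)(2-a)},\qquad\gamma=p(g(a)-g(a_1))=\frac{p\delta}{(2-a)(2-a_1)} .
\]
By the induction hypothesis it suffices to show that
\begin{equation}\label{goal}
\alpha V_0+p\|f^1-f^0\|_{\Omega_1}^2\ge\gamma V_1+\frac{pa_0a_1}{2(2-a)}(m_1-m_0)^2 .
\end{equation}
If $\delta=0$, then $\Omega_0=\Omega_1$, and \eqref{goal} follows from $\|f^1-f^0\|_{\Omega_1}^2\ge a(m_1-m_0)^2$.

Let $\delta>0$. Let $m'$ and $x^2$ be the mean and variance of the restriction of $f^0$ to $\Omega_1$, with $x\ge0$, and let $y=\sqrt{V_1}$. Decomposing the variance and using the triangle inequality gives
\[
V_0\ge x^2+\frac{a_0a_1}\delta(m'-m_0)^2,\qquad\|f^1-f^0\|_{\Omega_1}^2\ge(y-x)^2+a_1(m_1-m')^2 .
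\]
We now apply the inequality $b_1z_1^2+b_2z_2^2\ge H(b_1,b_2)(z_1+z_2)^2$ twice. First, $\alpha x^2+p(y-x)^2\ge\gamma y^2$, because
\[
\frac\gamma\alpha+\frac\gamma p=\frac{2-a_0}{2-a_1}+\frac\delta{(2-a)(2-a_1)}\le1 .
\]
Second,
\[
\frac{\alpha a_0a_1}\delta(m'-m_0)^2+pa_1(m_1-m')^2\ge\frac{pa_0a_1}{(2-a_0)(2-a)+a_0}(m_1-m_0)^2,
\]
and the last denominator is at most $2(2-a)$. Adding the two estimates proves \eqref{goal}.

\subsection{Proof of Lemma~\ref{lem:radial}}

For $J\in\J$ and $0\le j\le2s$, let \emph{level $j$ above $J$} consist of the sets $I$ with $J\subseteq I\subseteq M(J)$ and $|I\setminus J|=j$. Let $u_j(J)$ be the average of $f$ on this level, so that $u_0(J)=f(J)$.

There are $j\binom hj$ links between levels $j-1$ and $j$, each with weight $w(J)\nu^j$. The average increment of $f$ along them is $u_j(J)-u_{j-1}(J)$. If $\En_j(J)$ denotes their total energy, then
\[
w(J)(u_j(J)-u_{j-1}(J))^2\le\frac{\En_j(J)}{j\binom hj\nu^j}.
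\]
A given link is counted in $\En_j(J)$ for at most $\binom{s+j-1}{j-1}$ sets $J$. Indeed, $J$ is obtained by deleting $j-1$ nodes from its lower endpoint, which has size at most $s+j-1$. Since $s=o(\ell)$ and $\nu\ge\nu_0$, for large $n$ we obtain
\[
\sum_{J\in\J}w(J)(u_j(J)-u_{j-1}(J))^2\le\frac{\En'}{h\nu}\prod_{i=1}^{j-1}\frac{s+i}{(h-i)\nu}\le4^{1-j}\frac{\En'}{h\nu}.
\]
By the triangle inequality, $u_0-u_{2s}$ has weighted norm at most $2(\En'/(h\nu))^{1/2}$ on $\J$.

Finally, for large $n$, level $2s$ above $J$ has weight
\[
w(J)\binom h{2s}\nu^{2s}\ge\min\{1,\nu_0\}^s\Big(\frac{\ell\nu}{2s}\Big)^{2s}\ge\Lambda^s .
\]
Lemma~\ref{lem:cube} gives $|u_{2s}(J)-F(M(J))|\le\theta^5$, and another application of the triangle inequality completes the proof.

\end{document}
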